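# Remote estimation of an autoregressive source over a Markovian packet-drop channel: a proof by reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter chooses the power with which to send a scalar autoregressive source over a packet-drop channel with Markovian state. For symmetric unimodal noise, even quasi-convex distortion and a finite horizon, a theorem of Chakravorty and Mahajan states that a Kalman-like estimator is optimal and that the transmitter needs only the current error and the previous channel state. We give a short, self-contained proof that uses no belief states and no rearrangement theorem. Until the next packet arrives, any estimator differs from the Kalman-like one by finitely many numbers. A reflection of the line sets one of them to zero without raising a lower bound on the cost. The proof covers real sources with any gain and integer sources with gain $0$ or $\pm1$. For every other integer gain we show that the statement is false. When the power cost and drop probabilities are continuous in the power, we also recover monotone transmission rules, the discounted result and, for an irreducible channel, the average-cost result.

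## I. Introduction

### A. Motivation and literature overview

If a sensor transmits according to what it observes, a missing packet tells the receiver something about the source. The best estimator then depends on the transmitter, and the best transmitter on the estimator. It is easy to check that a symmetric transmitter and a linear predictor are best responses to each other. The difficulty is to exclude every asymmetric pair.

Chakravorty and Mahajan [1, Theorem 2] address this for power control over a channel with Markovian state. Their method goes back to Hajek, Mitzel and Yang [2] and Lipsa and Martins [3]. One writes a dynamic program on the receiver's beliefs, using the common information approach [4], and shows by rearrangement inequalities that its value is monotone under majorization. Versions of this argument appear in [5], [6] and, recently, [7].

Molin and Hirche [8] give a different argument for a perfect channel and squared error. They describe the estimator by a finite bias vector and show, by Lyapunov analysis, that alternating best responses drive the bias to zero.

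We also work with a bias vector, but remove it by finitely many reflections. Comparing a function at a point and at its mirror image is the classical method of *polarization* [9], [10], applied to exit times in [11]. Our observation is that this comparison passes through the transmitter's Bellman equation.

### B. Contributions

1. We prove the finite horizon structure theorem [1, Theorem 2] from first principles, for real sources and for integer sources with gain $|a|\le1$ (Theorem 1). The entire proof is Appendix A.
2. The model of [1] also allows integer sources with $|a|\ge2$. We give a counterexample for each such gain (Proposition 1), so this restriction is necessary.
3. We give short derivations of the companion results [1, Theorems 3 and 4]. For monotone minimizers and infinite horizons we assume continuity in the power, which is automatic for finitely many levels. For average cost we also assume an irreducible channel, which [1] does not.

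The finite state sources and the Monte Carlo algorithm of [1] are not considered.

### C. Notation

We write $x_{0:t}=(x_0,\dots,x_t)$, $m\wedge n=\min\{m,n\}$ and $m\vee n=\max\{m,n\}$. Monotonicity is meant in the weak sense. A function of $e$ is *even and quasi-convex* exactly when it is an increasing function of $|e|$. Costs take values in $[0,\infty]$, with $0\cdot\infty=0$, and $a^0=1$ for every $a$.

### D. The communication system

*1) Source model.* Let $\mathbb X$ be $\mathbb R$ or $\mathbb Z$, and let $a\in\mathbb X$. The source is
$$X_0=0,\qquad X_{t+1}=aX_t+W_t. \tag{1}$$
The $W_t$ are independent copies of a variable $W$ whose density (or mass function) $\mu(w)$ is a decreasing function of $|w|$.

*2) Channel model.* The channel state $S_t$ lies in a finite set $\mathbb S$, and $S_{-1}$ is fixed and known. The set $\mathbb U$ of power levels is an interval $[0,u_{\max}]$ or a finite subset containing both endpoints. After the power $U_t$ is chosen, $S_t$ is drawn from row $S_{t-1}$ of a stochastic matrix $Q$. The output $Y_t$ is then the erasure symbol $\mathfrak E$ with probability $p(S_t,U_t)$, and $X_t$ otherwise. These draws and the source noise use independent randomness. Each $p(s,\cdot)$ is decreasing.

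### E. The decision makers and the information structure

A *strategy* $(\boldsymbol f,\boldsymbol g)$ consists of Borel rules for the transmitter and the receiver:
$$U_t=f_t(X_{0:t},U_{0:t-1},S_{0:t-1},Y_{0:t-1}),\qquad \hat X_t=g_t(S_{0:t},Y_{0:t})\in\mathbb X. \tag{2}$$

### F. The performance measures and problem formulation

Step $t$ costs $c_t=\lambda(U_t)+d(X_t-\hat X_t)$. The function $\lambda$ is finite and increasing, $d$ is even and quasi-convex, and $\lambda(0)=d(0)=0$.

**Problem 1 (Finite horizon).** Given $T$ and $\beta\in(0,1]$, minimize
$$\mathbb E\sum_{t=0}^T\beta^tc_t. \tag{3}$$

The finite horizon problem of [1] has $\beta=1$. We carry the discount factor for later use.

**Problem 2 (Infinite horizon).** For $\beta\in(0,1)$, minimize $\mathbb E\sum_{t\ge0}\beta^tc_t$. For $\beta=1$, minimize $\limsup_{T\to\infty}T^{-1}\mathbb E\sum_{t<T}c_t$.

## II. Main results for autoregressive sources

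### A. Structure of optimal strategies for the finite horizon

Set $Z_{-1}=0$ and
$$Z_t=\begin{cases}aZ_{t-1},&Y_t=\mathfrak E,\\ Y_t,&Y_t\ne\mathfrak E.\end{cases} \tag{4}$$
The *Kalman-like estimator* $\boldsymbol g^*$ is $\hat X_t=Z_t$. Its errors before and after transmission are $E_t=X_t-aZ_{t-1}$ and $E_t^+=X_t-Z_t$. They satisfy
$$E_0=0,\qquad E_t^+=E_t\,\mathbf 1\{Y_t=\mathfrak E\},\qquad E_{t+1}=aE_t^++W_t. \tag{5}$$

Put $J_{T+1}=0$ and, for $t=T,\dots,0$, define
$$G_t(e,s)=d(e)+\beta\,\mathbb E J_{t+1}(ae+W,s), \tag{6}$$
$$H_t(e,s,u)=\lambda(u)+\sum_{s'}Q_{ss'}\big[p(s',u)G_t(e,s')+(1-p(s',u))G_t(0,s')\big], \tag{7}$$
$$J_t(e,s)=\inf_{u\in\mathbb U}H_t(e,s,u). \tag{8}$$
Since $d(0)=0$, for $\beta=1$ this is the dynamic program of [1, Theorem 2].

**Assumption 1.** Either $\mathbb X=\mathbb R$, or $\mathbb X=\mathbb Z$ and $|a|\le1$.

**Theorem 1.** *Under Assumption 1, the infimum of (3) over all strategies is $J_0(0,S_{-1})$. Moreover:*

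1. *Estimation strategy: the infimum is unchanged if we require $\hat X_t=Z_t$.*
2. *Transmission strategy: it is still unchanged if we also require $U_t=\tilde f_t(E_t,S_{t-1})$.*
3. *Dynamic program: any Borel rules $\tilde f_t(e,s)$ that attain the infimum in (8) form, together with $\boldsymbol g^*$, an optimal strategy.*

The proof is in Appendix A.

### B. Monotonicity and quasi-convexity

In [1], (8) is written as a minimum. The following condition guarantees that the minimum exists. Theorem 1 does not need it.

**Assumption 2.** The functions $\lambda$ and $p(s,\cdot)$, $s\in\mathbb S$, are continuous on $\mathbb U$.

**Theorem 2.** *For every $t$:*

1. *$J_t(\cdot,s)$ is even and quasi-convex.*
2. *Suppose $\mathbb S$ is ordered, each $p(\cdot,u)$ is decreasing, and $Q$ is stochastically monotone (it maps decreasing vectors to decreasing vectors). Then $J_t(e,\cdot)$ is decreasing.*
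3. *Under Assumption 2, (8) has a largest minimizer $\tilde f_t(e,s)$. It is even and quasi-convex in $e$, and hence Borel.*

The proof is in Appendix B. In particular, under Assumption 1 and for finite $\mathbb U$, it is optimal to compare $|E_t|$ with thresholds that depend only on $t$ and $S_{t-1}$.

### C. Generalization to the infinite horizon

**Theorem 3.** *In Problem 2, let Assumptions 1 and 2 hold.*

1. *For $\beta<1$, equations (6)–(8) without time indices have a smallest Borel solution $J_\beta$ with values in $[0,\infty]$. The conclusions of Theorem 2 hold for $J_\beta$ and its largest minimizer $\tilde f_\beta$. The stationary rule $\tilde f_\beta$ with $\boldsymbol g^*$ is optimal.*
2. *For $\beta=1$, suppose also that $Q$ is irreducible. There are sequences $\beta_n\uparrow1$ along which $\tilde f_{\beta_n}$ converges pointwise. Every such limit $\tilde f$, used with $\boldsymbol g^*$, is optimal.*

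The proof is in Appendix C.

## III. Discussions

### A. Comparison with the proof in [1]

The proof in [1, Appendix D] first reduces the transmitter's information and derives a dynamic program over densities. It then develops symmetric rearrangements and majorization, and constructs a rearranged transmission rule. Four of its inequalities are imported from [3, Lemmas 8 and 10–12]. Integer sources need a separate construction, and an interval of power levels needs a discretization.

Appendix A replaces all of this with three elementary properties of a comparison between two pairs of numbers. That comparison is weak majorization for vectors of length two. The same argument serves both alphabets and both kinds of power set.

Property 2 below is the usual kernel inequality of polarization [9], [11]. In the usual applications, one must also prove that repeated polarizations converge to a symmetric rearrangement. Here we reflect only finitely many estimates, so the process terminates exactly.

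### B. Comparison with the proof in [8]

The closest earlier argument is that of Molin and Hirche. The bias vector, the transmitter's dynamic program for a fixed bias, and scaling by powers of $a$ all appear there. They also use a reflection, to compare one value function on the two sides of the largest scaled bias. They then analyze the conditional means produced by the next best response and pass to a limit.

We compare the value functions of two different biases, which gives the cost inequality directly. No best-response estimator is computed, so squared error and finite moments play no role.

### C. Integer sources with larger gain

**Proposition 1.** *For $\mathbb X=\mathbb Z$ and each $|a|\ge2$, there is an instance of Problem 1 in which requiring $\hat X_t=Z_t$ strictly increases the optimal cost.*

*Proof.* Take $T=2$, $\beta=1$, $d(e)=\mathbf 1\{e\ne0\}$, and $W$ uniform on the integers with $|w|<|a|$. Use one channel state and $\mathbb U=\{0,1\}$, with $p(0)=1$, $p(1)=0$ and $\lambda(1)=3$.

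Under $\boldsymbol g^*$, silence costs at most $2$ on every source path, and any transmission costs at least $3$. So the best transmitter is silent, and all estimates are $0$.

Now $X_2=aW_0+W_1$ equals $0$ only for $(W_0,W_1)=(0,0)$. It equals $1$ for both $(0,1)$ and $(\operatorname{sgn}a,\,1-|a|)$. Staying silent and changing $\hat X_2$ to $1$ therefore lowers the cost. ∎

The step of [1] that fails here is its Property 3, which says that prediction preserves symmetric unimodality. Multiplication by $a$ leaves gaps in the integer lattice.

## IV. Conclusion

Under Assumption 1, the Kalman-like estimator is optimal because distortion, averaging over the noise and minimization over the power all respect one two-point comparison. This lets us remove the biases of any estimator one at a time. The reflections must map the source alphabet to itself, which explains the exception for integer sources with $|a|\ge2$.

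## Appendix A. Proof of Theorem 1

### A. Mathematical preliminaries

We first name the two operations in the dynamic program. For a Borel function $v:\mathbb X\to[0,\infty]$, let
$$Kv(x)=\beta\,\mathbb E\,v(ax+W).$$
For a time $k$, a state $s$ and a family $\mathbf v=(v_{s'})_{s'\in\mathbb S}$ of such functions, let $B_{k,s}\mathbf v(x)=\inf_u\Phi_{\mathbf v}(x,u)$, where
$$\Phi_{\mathbf v}(x,u)=\lambda(u)+\sum_{s'}Q_{ss'}\big[p(s',u)v_{s'}(x)+(1-p(s',u))G_k(0,s')\big].$$

These infima are Borel, because they can all be taken over one countable set $\mathbb U_0$. To obtain it, group the levels $u$ according to which of the numbers $p(s',u)$ and $1-p(s',u)$ vanish. In each of the finitely many groups, keep countably many levels whose vectors $(\lambda(u),p(\cdot,u))$ are dense among those of the group.

Fix $z\in\mathbb X\setminus\{0\}$. The reflection $x\mapsto\bar x=z-x$ exchanges $z$ and $0$. Let
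$$N_z=\{x\in\mathbb X:|x|\le|z-x|\}$$
be the side of $z/2$ that contains $0$. Since $(z-x-y)^2-(x-y)^2=(z-2x)(z-2y)$,
$$|x-y|\le|z-x-y|\qquad\text{for }x,y\in N_z. \tag{9}$$

**Definition 1.** Write $v\preceq_z w$ if, for all $x\in N_z$,
$$v(x)\le w(x)\wedge w(\bar x)\qquad\text{and}\qquad v(x)+v(\bar x)\le w(x)+w(\bar x). \tag{10}$$

Two such relations can be added, and $v\preceq_z w$ implies $v(0)\le w(0)$. For $m,n\ge0$, adding $|m-n|$ times the first inequality to $m\wedge n$ times the second gives
$$(m\vee n)\,v(x)+(m\wedge n)\,v(\bar x)\le m\,w(x)+n\,w(\bar x). \tag{11}$$

**Property 1 (Distortion).** *For $b\in\mathbb X$, let $b'$ be whichever of $b$ and $z-b$ lies in $N_z$. Then $d(\cdot-b')\preceq_z d(\cdot-b)$.*

*Proof.* Let $x\in N_z$. Since $d$ is even, the two functions take the same pair of values on $\{x,\bar x\}$. By (9), $d(\cdot-b')$ takes the smaller one at $x$. ∎

Put $\alpha=a$ if $a\ne0$, and $\alpha=1$ if $a=0$.

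**Property 2 (Noise).** *If $v\preceq_{\alpha z}w$, then $Kv\preceq_z Kw$.*

*Proof.* Let $x\in N_z$, so that $ax\in N_{\alpha z}$. For $y\in N_{\alpha z}$, put $\bar y=\alpha z-y$, $m=\mu(y-ax)$ and $n=\mu(\bar y-ax)$. By (9), $m\ge n$. Pairing $y$ with $\bar y$ gives
$$Kv(x)=\beta\int_{N_{\alpha z}}\big[m\,v(y)+n\,v(\bar y)\big]\,dy, \tag{12}$$
and likewise for $w$. On $\mathbb Z$ the integral is a sum, in which a point with $y=\bar y$ has weight $1/2$. By (11), $Kv(x)\le Kw(x)$. If $a=0$, both functions are constant and we are done.

If $a\ne0$, evenness of $\mu$ shows that replacing $x$ by $\bar x$ in (12) exchanges $m$ and $n$. So (11) with weights $(n,m)$ gives $Kv(x)\le Kw(\bar x)$. With weights $(m+n,m+n)$ it gives $Kv(x)+Kv(\bar x)\le Kw(x)+Kw(\bar x)$. ∎

**Property 3 (Power control).** *If $v_{s'}\preceq_z w_{s'}$ for every $s'$, then $B_{k,s}\mathbf v\preceq_z B_{k,s}\mathbf w$.*

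*Proof.* Let $x\in N_z$. For each $u$ we have $\Phi_{\mathbf v}(x,u)\le\Phi_{\mathbf w}(x,u)\wedge\Phi_{\mathbf w}(\bar x,u)$. This gives the first inequality in (10).

For the second, take any levels $u,u'$, and use the lower one at $x$ and the higher one at $\bar x$. Then
$$\Phi_{\mathbf v}(x,u\wedge u')+\Phi_{\mathbf v}(\bar x,u\vee u')\le\Phi_{\mathbf w}(x,u)+\Phi_{\mathbf w}(\bar x,u'). \tag{13}$$
Indeed, the terms not involving $\mathbf v$ or $\mathbf w$ are the same on both sides. Because $p(s',\cdot)$ is decreasing, the other terms are compared by (11) with $m=p(s',u)$ and $n=p(s',u')$. Now take the infimum over $u$ and $u'$. ∎

### B. Removing the bias

Fix a time $t$ and a state $s_t$. A *node at time $k$* is a string $h=(s_t,\dots,s_k)$ of channel states starting with $s_t$, where $t\le k\le T$. The root is $o=(s_t)$, and $hs'$ denotes $h$ followed by $s'$. A *bias* $b$ assigns a number $b_h\in\mathbb X$ to each of the finitely many nodes.

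Define, backward in time,
$$V_h^b=d(\cdot-b_h)+KB_{k+1,s_k}\big((V^b_{hs'})_{s'\in\mathbb S}\big), \tag{14}$$
omitting the second term when $k=T$. This is the transmitter's value when the estimates are offset by $b$ until the next reception, at which point the remaining cost is charged according to $G$. For the zero bias, (6)–(8) give $V_h^0=G_k(\cdot,s_k)$.

**Lemma 1.** *Under Assumption 1, $V_o^b(0)\ge G_t(0,s_t)$ for every bias $b$.*

*Proof.* Suppose $b_\eta\ne0$ for a node $\eta$ at time $j$. Put
$$z_k=\alpha^{k-j}b_\eta,\qquad t\le k\le T.$$
These numbers lie in $\mathbb X\setminus\{0\}$. This is the only use of Assumption 1.

For each node $h$ at time $k$, let $b'_h$ be whichever of $b_h$ and $z_k-b_h$ lies in $N_{z_k}$. Then $b'_\eta=0$, and zero entries stay zero. So $b'$ has fewer nonzero entries than $b$.

Since $z_{k+1}=\alpha z_k$, backward induction in (14) using Properties 1–3 gives
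$$V_h^{b'}\preceq_{z_k}V_h^b$$
for every node $h$ at time $k$. In particular, $V_o^{b'}(0)\le V_o^b(0)$. After finitely many repetitions the bias is zero. ∎

### C. A lower bound for every strategy

Fix a strategy $(\boldsymbol f,\boldsymbol g)$. For a history $\omega_t=(x_{0:t},u_{0:t},s_{0:t},y_{0:t})$, let $R_t(\omega_t)$ be the expectation of
$$d(X_t-\hat X_t)+\sum_{k=t+1}^T\beta^{k-t}c_k$$
when the system is continued from $\omega_t$.

**Lemma 2.** *Under Assumption 1, $R_t(\omega_t)\ge G_t(0,s_t)$ for every $t$ and $\omega_t$.*

*Proof.* Use backward induction on $t$. Assume the lemma at all later times, and fix $\omega_t$. For each node $h=(s_t,\dots,s_k)$, set
$$b_h=g_k\big(s_{0:k},(y_{0:t},\mathfrak E,\dots,\mathfrak E)\big)-a^{k-t}x_t.$$
Consider any extension $\omega_k$ of $\omega_t$ whose channel states follow $h$ and whose outputs after time $t$ are all erasures. Put $e_k=x_k-a^{k-t}x_t$. We claim that
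$$R_k(\omega_k)\ge V_h^b(e_k). \tag{15}$$

The distortion at time $k$ is $d(e_k-b_h)$, so (15) holds for $k=T$. Let $k<T$ and assume (15) at time $k+1$. Given $\omega_k$ and $W_k$, both $e_{k+1}=ae_k+W_k$ and the next power $u$ are determined. The next state is $s'$ with probability $Q_{s_ks'}$, and there are then two cases.

- With probability $p(s',u)$ the packet is erased, and $R_{k+1}\ge V^b_{hs'}(e_{k+1})$ by (15).
- Otherwise $R_{k+1}\ge G_{k+1}(0,s')$, by the lemma at time $k+1$.

Whatever $u$ is, it follows that
$$\mathbb E\big[\lambda(U_{k+1})+R_{k+1}\mid\omega_k,W_k\big]\ge B_{k+1,s_k}\big((V^b_{hs'})_{s'}\big)(ae_k+W_k).$$
Averaging over $W_k$, multiplying by $\beta$ and adding $d(e_k-b_h)$ proves (15).

At $k=t$ we have $e_t=0$. Hence $R_t(\omega_t)\ge V_o^b(0)\ge G_t(0,s_t)$ by Lemma 1. ∎

### D. Proof of Theorem 1

By Lemma 2, every strategy has cost
$$\mathbb E[\lambda(U_0)+R_0]\ge\sum_{s'}Q_{S_{-1}s'}G_0(0,s')=J_0(0,S_{-1}).$$

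Conversely, use $\boldsymbol g^*$ and Borel rules $\tilde f_t$ satisfying
$$H_t(e,s,\tilde f_t(e,s))\le J_t(e,s)+\varepsilon.$$
For $\varepsilon>0$ such rules exist: take the first suitable level in an enumeration of $\mathbb U_0$. The distortion at time $t$ is now $d(E_t^+)$. By (5)–(7) and backward induction, the cost-to-go from $(E_t,S_{t-1})=(e,s)$ is at most $J_t(e,s)+(T+1-t)\varepsilon$.

Since $E_0=0$, letting $\varepsilon\downarrow0$ identifies the infimum and proves Parts 1 and 2. Taking $\varepsilon=0$ proves Part 3. ∎

## Appendix B. Proof of Theorem 2

*Part 1.* Let $v$ be even and quasi-convex. Then $v\preceq_z v$ for all $z\ne0$, so $Kv\preceq_z Kv$ by Property 2. For $|x|<|y|$, the choice $z=x+y$ gives $Kv(x)\le Kv(y)$. Also, $Kv$ is even because $v$ and $\mu$ are. Thus $K$ preserves even quasi-convex functions. So do nonnegative combinations and infima, and backward induction gives the claim for both $G_t$ and $J_t$.

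*Part 2.* If $J_{t+1}$ decreases in $s$, so does $G_t$. The bracket in (7) then decreases in $s'$, because $G_t(e,s')\ge G_t(0,s')$ and $p(\cdot,u)$ decreases. Applying $Q$ and taking the infimum over $u$ completes the induction.

*Part 3.* This is the standard exchange argument for submodular costs. Under Assumption 2, $H_t(e,s,\cdot)$ is a sum of continuous nonnegative functions multiplied by constants in $[0,\infty]$. It is therefore lower semicontinuous on the compact set $\mathbb U$. So it has a largest minimizer, which depends on $e$ only through $|e|$.

Suppose $|x|<|y|$ but $u=\tilde f_t(x,s)>u'=\tilde f_t(y,s)$. Then $J_t(y,s)<\infty$, since otherwise $u'=u_{\max}$. By Part 1, $J_t(x,s)<\infty$ too. Apply (13) with $z=x+y$ and $v_{s'}=w_{s'}=G_t(\cdot,s')$:
$$H_t(x,s,u')+H_t(y,s,u)\le J_t(x,s)+J_t(y,s).$$
So $u$ is also a minimizer at $y$, contradicting the maximality of $u'$. ∎

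## Appendix C. Proof of Theorem 3

We combine Theorem 1 with the standard value iteration and vanishing discount arguments (see [12]).

### A. Proof of Part 1

Let $J^{(n)}$ and $H^{(n)}$ result from $n$ iterations of (6)–(8), starting from zero. They increase to limits $J_\beta$ and $H_\beta$, which are related by (6)–(7) by monotone convergence. The sets
$$\{u:H^{(n)}(e,s,u)\le J_\beta(e,s)\}$$
are nonempty, compact and nested. A common point gives $\inf_uH_\beta\le J_\beta$. The reverse inequality follows from $H_\beta\ge H^{(n)}$. Hence $J_\beta$ is a solution, and it is the smallest because every nonnegative solution dominates each $J^{(n)}$.

Parts 1 and 2 of Theorem 2 pass to the limit, and the proof of Part 3 applies unchanged.

Iterate the fixed point equation along $\tilde f_\beta$ and drop the nonnegative terminal term. This shows that $(\tilde f_\beta,\boldsymbol g^*)$ costs at most $J_\beta(0,S_{-1})$. By Theorem 1, every strategy costs at least $J^{(n)}(0,S_{-1})$ for every $n$. ∎

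### B. Proof of Part 2

The rules $\tilde f_\beta$ are bounded and monotone in $|e|$, so Helly's selection theorem gives pointwise convergent sequences. Fix one, with limit $\tilde f$. Let $\rho$ be the infimum of the average cost over all strategies. We may assume $\rho<\infty$.

Put $j_\beta(s)=J_\beta(0,s)$. For a nonnegative sequence, the upper limit of its Abel means is at most that of its Cesàro means. So Part 1 gives
$$\limsup_{\beta\uparrow1}(1-\beta)j_\beta(S_{-1})\le\rho.$$
Since $J_\beta(\cdot,s)$ is smallest at $0$, the fixed point equation gives $j_\beta\ge\beta Qj_\beta$. By irreducibility, $j_\beta$ is therefore finite for $\beta$ near $1$.

Set $\gamma_\beta=(I-\beta Q)j_\beta\ge0$. Then
$$(1-\beta)j_\beta=(1-\beta)\sum_{t\ge0}\beta^tQ^t\gamma_\beta.$$
The rows of $(1-\beta)\sum_t\beta^tQ^t$ converge to the stationary law $\pi$, whose entries are positive. Hence, along a subsequence, $\gamma_{\beta_n}$ converges to a finite vector $\gamma$ with $\pi\gamma\le\rho$.

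The relative value $\psi_\beta(e,s)=J_\beta(e,s)-j_\beta(s)\ge0$ satisfies
$$\gamma_\beta(s)+\psi_\beta(e,s)=\lambda(u)+\mathbb E\big[d(E_t^+)+\beta\psi_\beta(E_{t+1},S_t)\mid E_t=e,\,S_{t-1}=s,\,U_t=u\big]$$
at $u=\tilde f_\beta(e,s)$. Let $\psi=\liminf_n\psi_{\beta_n}$ along the subsequence. Fatou's lemma and Assumption 2 give, under $(\tilde f,\boldsymbol g^*)$,
$$\gamma(s)+\psi(e,s)\ge\mathbb E\big[c_t+\psi(E_{t+1},S_t)\mid E_t=e,\,S_{t-1}=s\big].$$
Since $\psi\ge0$ and $\psi(0,\cdot)=0$, iteration yields
$$\mathbb E\sum_{t<T}c_t\le\sum_{t<T}(Q^t\gamma)(S_{-1})=T\,\pi\gamma+o(T).$$
So the average cost is at most $\rho$. ∎
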